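# Latent Trees: A Sharp Threshold for Tolerance to Semirandom Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure of a latent tree model can be learned from polynomially many clean samples. Existing guarantees against adversarial errors cover only a vanishing fraction of the data. We study the binary symmetric model with discretized edge lengths when each entry of the data, independently with probability $\rho$, is handed to an omniscient adversary. We prove that there is a critical flip probability $p_c$. If all edges flip with probability below $p_c$, a polynomial-time algorithm recovers any tree on $n$ leaves from $O(\log n)$ samples, at a constant rate $\rho$. If larger flip probabilities are allowed, the tree cannot be identified from any number of samples, even when $\rho$ is polynomially small. We also show that $1/12\le p_c\le 1/8$. The transition therefore occurs strictly before the Kesten–Stigum value $0.146\ldots$, which governs clean data.

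## 1 Introduction

Many datasets are explained by a hierarchy of hidden causes, such as ancestral species in phylogenetics or nested topics in a corpus. A latent tree model places the observed variables at the leaves of a tree and the hidden ones at its internal vertices [1]. Two tasks arise. In inference, the tree is known and one estimates a hidden variable from one sample. In structure learning, one receives many samples and must find the tree. This article is about the second task, when some entries of the samples have been altered on purpose.

The difficulty lies in the deep edges, across which leaves have only polynomially small correlations. In 1999, Erdős et al. [2] showed that polynomially many clean samples always suffice. Steel conjectured that logarithmically many suffice when the edges are reliable enough, with the transition at the Kesten–Stigum bound. Mossel [3] and Daskalakis et al. [4] proved this by estimating the hidden variables recursively. A constant rate of errors is far larger than the deep correlations, and recursive estimates may amplify it at every level. To our knowledge, it was open whether a deep latent tree can be learned under a constant rate of adversarial errors in its entries, and what becomes of Steel's transition.

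We answer both questions for the semirandom adversary of Hopkins and Li [5], who controls the values of the errors but not their locations. Let $\theta$ be the smallest correlation allowed on an edge, so that $(1-\theta)/2$ is the largest flip probability. We define a constant $\theta_c$ and prove the following.

- For $\theta<\theta_c$, the adversary can give exponentially many different trees exactly the same data distribution (**Theorem 1**).
- For $\theta>\theta_c$, every tree is recovered in polynomial time from $O(\log n)$ samples at a constant error rate (**Theorem 2**).
- We have $3/4\le\theta_c\le5/6$, whereas the Kesten–Stigum bound is $1/\sqrt2$ (**Theorem 3**).

Thus the adversary moves the transition, and the phase of polynomial sample complexity disappears.

## 2 Previous work

We would like a learner to meet four requirements:

- **R1.** Polynomial running time
- **R2.** A logarithmic number of samples
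- **R3.** No restriction on the shape of the tree
- **R4.** Tolerance to a constant rate of adversarial errors

Requirement **R2** cannot be improved, since there are $e^{\Theta(n\log n)}$ trees and a sample has $n$ bits.

### 2.1 Assumptions

We use the Cavender–Farris–Neyman model in the discretized form of [4].

**Assumption 1.** (Tree) *The unknown tree $T$ is unrooted, has $n\ge4$ labelled leaves, and its internal vertices have degree three.*

**Assumption 2.** (Lengths) *Each edge has a length $\ell_e\in\{\Delta,2\Delta,\dots,g\}$, where $\Delta>0$ and $g$ are known constants. We write $d$ for the resulting distance, $\theta_e=e^{-\ell_e}$ and $\theta=e^{-g}$.*

**Assumption 3.** (Samples) *One vertex receives a uniform spin in $\{\pm1\}$. Along each edge $e$, the spin is multiplied by an independent sign of mean $\theta_e$. A sample consists of the spins at the leaves, and the data are $k$ independent samples.*

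We call this a broadcast process and write $\sigma_v$ for the spin at $v$. It satisfies $\mathbb E[\sigma_u\sigma_v]=e^{-d(u,v)}$.

### 2.2 Clean data and oblivious noise

**Theorem A.** (Erdős et al. [2]; Mossel [3]; Daskalakis et al. [4]) *Under Assumptions 1 to 3, $\mathrm{poly}(n)$ samples suffice to recover the topology of $T$ with high probability. If $2\theta^2<1$, then $n^{\Omega(1)}$ samples are necessary. If $2\theta^2>1$, then $O(\log n)$ samples and polynomial time suffice.*

Hence **R1** to **R3** can be met up to the Kesten–Stigum bound. Flipping every entry independently with a fixed probability below $1/2$ only lengthens the edges at the leaves, so the tree stays identifiable for every $\theta$. Casanellas et al. [6] study identifiability under more general noise of this oblivious kind.

### 2.3 Adversarial noise

Zhang and Tan [7] make several distance-based learners robust, for Gaussian latent trees. They allow arbitrary error locations, but only $O(\sqrt k/\log k)$ errors per variable. Remark 2 below shows that **R4** is impossible in our model if the locations are arbitrary.

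For inference on a known tree, Moitra et al. [8] show that a monotone adversary moves the reconstruction threshold, and that recursive majority resists it. Hopkins and Li [5] introduce the adversary that we use, an analogue of Massart noise. They prove that belief propagation resists it on known trees of large degree, when the signal exceeds the Kesten–Stigum bound by a logarithmic factor. They also ask whether this adversary shifts the transition for inference. These results do not address learning the tree.

## 3 Extension to semirandom adversaries

**Definition 1.** (Semirandom adversaries, after [5]) *Each of the $kn$ entries is marked independently with probability $\rho$. An adversary of rate $\rho$ sees the tree, all spins and all marks, and may overwrite the marked entries with any signs. The learner sees only the resulting data.*

### 3.1 The critical value

Let $\mathbb T_h$ be the complete binary tree of height $h$, with correlation $\theta\in(0,1)$ on every edge. Let $\sigma$ be its root spin and $X$ its vector of leaf spins. Write $P_h^\pm$ for the law of $X$ given $\sigma=\pm1$, and $M_h=(P_h^++P_h^-)/2$. For a real function $\varphi$ and a law $\mu$ on a cube, set

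$$D_i\varphi(x)=\frac{\varphi(x^{i\to+1})-\varphi(x^{i\to-1})}2,\qquad \mathrm{Inf}_\mu(\varphi)=\sum_i\mathbb E_\mu|D_i\varphi|.$$

On $\mathbb T_h$, also set $\mathrm{Adv}(\varphi)=\mathbb E[\sigma\varphi(X)]$. The least influence per unit of advantage is

$$I_h(\theta)=\inf_{\mathrm{Adv}(\varphi)\neq0}\frac{\mathrm{Inf}_{M_h}(\varphi)}{|\mathrm{Adv}(\varphi)|}.$$

Both $\mathrm{Inf}$ and $\mathrm{Adv}$ equal the integral over $t$ of their values at $\mathbf 1_{\{\varphi>t\}}$. The infimum is therefore attained by an indicator, and $I_h>0$. Taking a single leaf gives $I_h\le\theta^{-h}$.

**Lemma 1.** *Let $Z\in\{\pm1\}^m$ have a law $\pi$ under which each coordinate, given the others, takes each value with probability at least $(1-\theta)/2$. Given $Z$, draw independent blocks $X_v\sim P_h^{Z_v}$, and let $\mu$ be the law of $X=(X_1,\dots,X_m)$. Then, with $\bar\varphi(z)=\mathbb E[\varphi(X)\mid Z=z]$,*

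$$\mathrm{Inf}_\mu(\varphi)\ge(1-\theta)\,I_h\,\mathrm{Inf}_\pi(\bar\varphi).$$

*Proof.* Fix $v$ and condition on $Z_{-v}=z_{-v}$. Then $X_v$ is independent of $X_{-v}$, and its law is pointwise at least $(1-\theta)M_h$. The function $\psi(x_v)=\mathbb E[\varphi(x_v,X_{-v})\mid z_{-v}]$ has advantage $D_v\bar\varphi(z)$. Hence

$$(1-\theta)I_h|D_v\bar\varphi(z)|\le(1-\theta)\,\mathrm{Inf}_{M_h}(\psi)\le\sum_{i\text{ in block }v}\mathbb E\big[|D_i\varphi(X)|\mid z_{-v}\big].$$

Average over $z_{-v}$ and sum over $v$. ∎

We will often lower known correlations $\theta_e$ of a rooted tree to values $\theta'_e\le\theta_e$, using only the leaves. Keep each edge independently with probability $\theta'_e/\theta_e$, and cut it otherwise. Leaves joined to the root by kept edges retain their values. The lower endpoint of each cut edge receives a fresh uniform spin, which is propagated through the kept edges below it with fresh signs of mean $\theta_e$.

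We call this standard percolation step *thinning*. The new process has the same root spin and independent edges. The sign on $e$ has mean $\theta_e$ if $e$ is kept and $0$ if it is cut, hence mean $\theta'_e$ overall. Each output coordinate is either the corresponding input coordinate or a function of the coins alone.

**Lemma 2.** *The limit $\Gamma(\theta)=\lim_h I_h(\theta)^{1/h}$ exists in $(0,\infty)$ and is strictly decreasing in $\theta$.*

*Proof.* Apply Lemma 1 to the spins at depth $m$ in $\mathbb T_{h+m}$. Since $\mathrm{Adv}(\bar\varphi)=\mathrm{Adv}(\varphi)$, we get $I_{h+m}\ge(1-\theta)I_hI_m$. Fekete's lemma gives a positive limit, which is at most $1/\theta$.

Let $\theta'<\theta$, and let $X'$ be obtained from $X$ by thinning to $\theta'$. Given $\varphi'$, define $\varphi(x)=\mathbb E[\varphi'(X')\mid X=x]$. The two functions have the same advantage in their respective models. Moreover,

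$$\mathbb E|D_i\varphi(X)|\le\mathbb E\big[|D_i\varphi'(X')|\,\mathbf 1\{\text{the path to }i\text{ is kept}\}\big].$$

Given all spins of the thinned process, the edges are kept independently, each with probability

$$\frac{\theta'}{\theta}\cdot\frac{1\pm\theta}{1\pm\theta'}\ \le\ r:=\frac{\theta'(1+\theta)}{\theta(1+\theta')}<1.$$

Thus $I_h(\theta)\le r^hI_h(\theta')$, and $\Gamma(\theta)\le r\,\Gamma(\theta')$. ∎

**Definition 2.** (Critical value) *Let $\theta_c=\sup\{\theta:\Gamma(\theta)>1\}$ and $p_c=(1-\theta_c)/2$.*

By Lemma 2, $\Gamma(\theta)>1$ for $\theta<\theta_c$, and $\Gamma(\theta)<1$ for $\theta>\theta_c$.

### 3.2 An undetectable attack

The next lemma combines the duality between flows and cuts [9] with the classical realization of a flow by a Markov jump process.

**Lemma 3.** *Let $\mu,\nu$ be laws of full support on a cube and let $\rho\in(0,1)$. For neighbours $x,y$, put $\mathrm{cap}(x,y)=\min\{\mu(x),\mu(y),\nu(x),\nu(y)\}$. Suppose that for every $\varphi$,*

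$$|\mathbb E_\nu\varphi-\mathbb E_\mu\varphi|\le\rho\sum_{\text{edges }\{x,y\}}\mathrm{cap}(x,y)\,|\varphi(x)-\varphi(y)|.\tag{1}$$

*Then an adversary of rate $\rho$ can turn a sample of $\mu$ into an exact sample of $\nu$.*

*Proof.* Consider the antisymmetric functions $J$ on pairs of neighbours with $|J|\le\rho\,\mathrm{cap}$. Their divergences $x\mapsto\sum_yJ(y,x)$ form a compact convex set, whose support function is the right side of (1). Hence one such $J$ has divergence $\nu-\mu$.

For $t\in[0,1]$, let $\mu_t=(1-t)\mu+t\nu$ and $q_t(x,y)=J(x,y)_+/\mu_t(x)\le\rho$. Then

$$\frac{d}{dt}\mu_t(x)=\sum_y\big[\mu_t(y)q_t(y,x)-\mu_t(x)q_t(x,y)\big].$$

This is the forward equation of the chain with jump rates $q_t$. Started from $\mu$, the chain therefore has law $\nu$ at time $1$.

To run it, give each coordinate an independent Poisson clock of rate $\lambda=-\log(1-\rho)\ge\rho$. When a clock rings, perform the corresponding flip with probability $q_t(x,y)/\lambda$. The set of coordinates whose clock rings has exactly the law of the marked set, and it is independent of the initial sample. The adversary draws the clocks conditionally on this set being the marked set, and outputs the final state. ∎

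**Theorem 1.** (Non-identifiability) *Let $\theta<\theta_c$. There is a constant $C=C(\theta)$ such that the following holds for all $\rho\in(0,1/2]$ and $n\ge\rho^{-C}$. For some $N\ge\rho^Cn$, there are $2^N$ trees with distinct topologies and all edges of length $g$, each with an adversary of rate $\rho$, whose corrupted data have the same law for every $k$. In particular, any learner succeeds with probability at most $2^{-N}$ on one of these trees.*

*Proof.* A *piece* is a rooted binary tree with three tips, arranged as $((1,2),3)$ or as $((1,3),2)$, with a copy of $\mathbb T_h$ rooted at each tip. Fix the spin at the root of the piece. Let $\pi,\pi'$ be the laws of the three tip spins in the two arrangements, and let $\mu,\nu$ be the laws of the leaves. The constants below depend only on $\theta$.

Since $\pi$ has full support on eight points, Lemma 1 gives

$$|\mathbb E_\nu\varphi-\mathbb E_\mu\varphi|\le\max\bar\varphi-\min\bar\varphi\le C_1\mathrm{Inf}_\pi(\bar\varphi)\le\frac{C_2}{I_h}\mathrm{Inf}_\mu(\varphi).$$

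The ratio $\mu/\nu$ lies between two positive constants, because $\pi/\pi'$ does. Also, $\mu(x)/\mu(y)\le(1+\theta)/(1-\theta)$ for neighbours $x,y$. Since

$$\mathrm{Inf}_\mu(\varphi)=\sum_{\{x,y\}}\frac{\mu(x)+\mu(y)}2\,|\varphi(x)-\varphi(y)|,$$

condition (1) holds as soon as $I_h\ge C_3/\rho$. As $\Gamma(\theta)>1$, the least such $h$ satisfies $12\cdot2^h\le\rho^{-C}$ for a suitable $C$.

Set $N=\lfloor n/(6\cdot2^h)\rfloor\ge\rho^Cn$. Take any binary tree with $N+(n-3\cdot2^hN)$ leaves, and make $N$ of these leaves the roots of pieces. The choices of arrangements give $2^N$ distinct topologies on $n$ leaves. Given all spins of the initial tree, the pieces are independent. In each sample, the adversary applies Lemma 3 independently to every piece in the first arrangement. The output has the law of the tree in which all pieces are in the second arrangement. ∎

**Remark 1.** The attack treats the samples separately. It does not need the hidden spins either, since it can draw them from their conditional law given the leaves. The rate $\rho=n^{-1/C}$ already prevents identification.

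**Remark 2.** If the adversary could choose the locations, no $\theta<1$ would allow a constant rate. This follows from the coupling in [5]. View each edge of the three copies of $\mathbb T_h$ as copying the spin with probability $\theta$ and resampling it otherwise, and use the same choices in both arrangements. Each leaf then differs with probability at most $\theta^h$.

### 3.3 A vote that does not amplify faults

When $\Gamma(\theta)<1$, some tests have little influence compared with their advantage. Two obstacles prevent us from using them recursively. Their advantage may be extremely small, and they expect clean inputs. We remove these obstacles in turn. The first proof uses a variance decomposition of the kind familiar from Glauber dynamics on trees [10].

**Lemma 4.** *Suppose $\Gamma(\theta)<1$. There is $\beta\in(0,1)$ such that, along a sequence of heights $h\to\infty$, there are functions $\varphi_h$ with values in $[-1,1]$ satisfying $\mathbb E[\varphi_h(X)\mid\sigma]=\beta\sigma$ and $\mathrm{Inf}_{M_h}(\varphi_h)\to0$.*

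*Proof.* For $h\ge1$, define

$$K_h=\min_E\frac{\mathrm{Inf}_{P_h^+}(\mathbf 1_E)}{\mathrm{Var}_{P_h^+}(\mathbf 1_E)}>0,$$

where $E$ ranges over nonempty proper subsets of the cube. By symmetry, $P_h^-$ gives the same value. The ratio $P_h^+/M_h$ lies in $[(1-\theta)^2/(1+\theta^2),\,2]$, and

$$|\mathrm{Adv}(\mathbf 1_E)|\le\min\{M_h(E),1-M_h(E)\}\le2\,\mathrm{Var}_{M_h}(\mathbf 1_E).$$

An indicator attaining $I_h$ therefore shows that $K_h=O(I_h)$. Fix $\gamma\in(\Gamma(\theta),1)$. Then $K_h=o(\gamma^h)$, so $K_{h+1}\le\gamma K_h$ for infinitely many $h$.

Take such an $h$ and work under $P_{h+1}^+$. Let $E$ attain $K_{h+1}$. Passing to the complement if needed, assume that its probability $\alpha$ is at most $1/2$. Let $Z=(Z_1,Z_2)$ be the spins of the children of the root, and let $u(Z)=\mathbb P(E\mid Z)$. Given $Z$, the two halves $X_1,X_2$ of the leaves are independent. The Efron–Stein inequality, followed by the definition of $K_h$ applied to the sections of $E$, gives

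$$K_h\,\mathbb E\,\mathrm{Var}(\mathbf 1_E\mid Z)\le\mathrm{Inf}_{P^+_{h+1}}(\mathbf 1_E)\le\gamma K_h\mathrm{Var}(\mathbf 1_E).$$

Consequently $\mathrm{Var}(u)\ge(1-\gamma)\mathrm{Var}(\mathbf 1_E)\ge(1-\gamma)\alpha/2$.

Put $p=(1-\theta)/2$. Each value of $Z$ has probability at least $p^2$, so $u\le\alpha/p^2$ and $\mathrm{Var}(u)\le\alpha^2/p^2$. Comparing the two bounds yields $\alpha\ge(1-\gamma)p^2/2$, and then $\mathrm{Var}(u)\ge(1-\gamma)^2p^2/4$. By Efron–Stein again, $\mathrm{Var}(u)\le2\max_{v,z}(D_vu(z))^2$. Hence, say for $v=1$, some $z$ satisfies

$$|D_1u(z)|\ge\beta:=(1-\gamma)p/3.$$

Let $\psi(x_1)=\mathbb P((x_1,X_2)\in E\mid Z_2=z_2)$. Its advantage is $D_1u(z)$. Since $P_{h+1}^+\ge2p^2\,M_h\otimes P_h^{z_2}$ pointwise, its influence under $M_h$ is at most $K_{h+1}/(8p^2)$, which tends to zero. Take the odd part of $\psi$ and multiply it by $\beta/D_1u(z)$. These operations do not increase the influence, and they give the required function. ∎

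We call the leaves *$\beta$-noisy* when each one is multiplied by an independent sign of mean $\beta$. The next lemma removes this noise in exchange for a small loss in $\theta$. Its last step is the domination argument of Evans et al. [11].

**Lemma 5.** *Let $0<\theta'<\theta$ and $\beta(\theta/\theta')^m\ge1$. There is a randomized map that, for each value of the root spin, turns the $\beta$-noisy leaves of $\mathbb T_m$ at correlation $\theta$ into the clean leaves of $\mathbb T_m$ at correlation $\theta'$.*

*Proof.* We consider channels whose input is a spin. Write $\mathsf V\succeq\mathsf V'$ if the output of $\mathsf V'$ can be simulated from that of $\mathsf V$. Let $\mathsf V[q]$ multiply its input by a sign of mean $q$ and then apply $\mathsf V$. Let $\mathsf V\otimes\mathsf V$ denote two independent uses on the same input. Both operations preserve $\succeq$. For all our channels, negating the output has the same effect as negating the input. In particular, $\mathsf V[q]\succeq\mathsf V[q']$ for $q\ge q'\ge0$.

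Let $\mathsf N_j$ and $\mathsf C_j$ be the noisy and clean channels of the statement, at height $j$. We show by induction that $\mathsf N_j\succeq\mathsf C_j[q_j]$, where $q_j=\min\{1,\beta(\theta/\theta')^j\}$. For $j=0$ the two channels are equal. For the step, put $\mathsf V=\mathsf C_j[\theta']$ and $q=q_{j+1}$. Since $q_j\theta\ge q\theta'$,

$$\mathsf N_{j+1}=\mathsf N_j[\theta]\otimes\mathsf N_j[\theta]\succeq\mathsf V[q]\otimes\mathsf V[q],\qquad \mathsf C_{j+1}[q]=(\mathsf V\otimes\mathsf V)[q].$$

It remains to show that $\mathsf V[q]\otimes\mathsf V[q]\succeq(\mathsf V\otimes\mathsf V)[q]$.

For an output $x$ of $\mathsf V$, the unordered pair $\{x,-x\}$ is independent of the input. Given this pair, the output amounts to a sign whose mean is a known nonnegative multiple of the input. Condition on both pairs, and call the multiples $a\ge b$. In both channels we then see signs $Y_1,Y_2$ with means $qa\sigma$ and $qb\sigma$. Their product has mean $q^2ab$ in the first channel and $ab$ in the second.

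If $a=0$, the laws agree. Otherwise, replace $Y_2$ by $Y_1$ times an independent sign of mean $b/a$. This preserves both means and changes the mean of the product to $b/a$. Since $q^2ab\le ab\le b/a$, making the replacement with a suitable probability gives exactly $ab$. These three moments determine the law of $(Y_1,Y_2)$. ∎

An input of a randomized function is *pivotal* if flipping it, with the coins fixed, changes the output.

**Lemma 6.** *Let $\theta>\theta_c$. There are $\beta\in(0,1)$, $h\ge1$ and a randomized function $F:\{\pm1\}^{2^h}\to\{\pm1\}$ such that, on the $\beta$-noisy leaves $Y$ of $\mathbb T_h$,*

$$\mathbb E[F(Y)\mid\sigma]=\beta\sigma,\qquad\sum_i\mathbb P(i\text{ is pivotal})\le\frac18.$$

*Proof.* Fix $\theta'\in(\theta_c,\theta)$. Take $\beta$ and the functions $\varphi_h$ from Lemma 4 at $\theta'$, and take $m$ as in Lemma 5. For $h>m$, split the leaves into blocks, one for each subtree of height $m$. Apply Lemma 5 independently to each block, then thin the edges above the blocks to $\theta'$. This produces clean leaves $X'$ at correlation $\theta'$, with the same root spin. Output $+1$ if a uniform variable on $[-1,1]$ is at most $\varphi_h(X')$, and $-1$ otherwise. The first identity follows.

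Flipping an input in block $b$ changes $X'$ only inside $b$. Given $X'$, the output then changes with probability at most the oscillation of $\varphi_h$ over the values $y$ of this block. This oscillation is at most

$$\sum_y\sum_{j\in b}|D_j\varphi_h(y,X'_{-b})|.$$

Given $X'_{-b}$, every value $y$ has probability at least $c=((1-\theta')/2)^{2^m}$. The sum of the pivotal probabilities is thus at most $2^mc^{-1}\mathrm{Inf}(\varphi_h)$, with the influence taken at $\theta'$. As $m$ does not depend on $h$, this is at most $1/8$ for a large enough $h$ in the sequence. ∎

## 4 The learning algorithm

In this section $\theta>\theta_c$, and $\beta,h,F$ are fixed by Lemma 6. They have constant size, and we count a biased coin toss as one operation. As in [3, 4], we alternate between estimating hidden spins and joining subtrees.

### 4.1 Estimating hidden spins

A *clade* is a component of $T$ obtained by deleting one edge. Its root is the endpoint of that edge which it contains. There are $4n-6$ clades. The learner may know only part of a clade, which motivates the following notion.

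**Definition 3.** (Fragments) *A fragment $S$ is a rooted binary tree with edge lengths, associated with a clade of $T$ whose root is denoted $r_S$. Each leaf of $T$ is a fragment, and is its own clade. Suppose that fragments $A,B$ have disjoint clades, and that $v$ is an interior vertex of the path from $r_A$ to $r_B$ with $d(v,r_A),d(v,r_B)\le g$. Joining $A$ and $B$ under a new root, with these two lengths, gives a fragment $S$ with $r_S=v$. Its clade is the component of $v$ after deleting the third edge at $v$.*

The learner stores only the rooted tree with its labels and lengths. The *subfragments* of $S$ are the subtrees hanging from its nodes, including $S$ itself. The *hull* of $S$ is the smallest subtree of $T$ containing its leaves. We write $S\perp S'$ when the two clades are disjoint. Equivalently, the path between the roots begins and ends with the edges whose deletion defines the clades.

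The edges of a fragment represent edge-disjoint paths of $T$. Its nodes therefore carry a broadcast process with known correlations, all at least $\theta$.

For each sample we compute an estimate $\hat\sigma_S$ of $\sigma_{r_S}$. If $S$ is a leaf, we multiply its entry by a sign of mean $\beta$. Otherwise we proceed as follows.

1. Compute recursively the estimates at the nodes of depth $h$ in $S$.
2. From each leaf of smaller depth, simulate a broadcast at correlation $\theta$ down to depth $h$, and make the simulated leaves $\beta$-noisy.
3. Thin the resulting tree of height $h$ to correlation $\theta$, making the regenerated leaves $\beta$-noisy as well. Apply $F$.

Recursive estimation by blocks is due to Mossel [12], and the count of faults below is in the spirit of von Neumann [13]. We say that $S$ is *exposed* in a sample if, with the coins fixed, some rewriting of the marked entries changes $\hat\sigma_S$.

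**Lemma 7.** *On clean data, $\mathbb E[\hat\sigma_S\mid\sigma_{r_S}]=\beta\sigma_{r_S}$. If $\rho\le8^{-h}/4$, then for either value of $\sigma_{r_S}$, the fragment $S$ is exposed with probability at most $\tau:=2^{h+1}\rho$.*

*Proof.* Both claims hold for leaves, and we use induction. On clean data, the input of $F$ has the law of the $\beta$-noisy leaves of $\mathbb T_h$. This gives the first claim.

Given the spins down to depth $h$, the recursive computations are independent, and each is exposed with probability at most $\tau$. If $S$ is exposed, one of three events occurs.

- A leaf of depth less than $h$ is marked. This has probability at most $2^h\rho=\tau/2$.
- Two nodes of depth $h$ are exposed. This has probability at most $4^h\tau^2/2\le\tau/4$.
- Some node $i$ of depth $h$ is exposed, and $i$ is pivotal for $F$ on the clean input.

Pivotality of $i$ depends only on the other inputs and the coins of $F$. Given the spins down to depth $h$, it is thus independent of the exposure of $i$. Conditioning on the root spin at most doubles the sum in Lemma 6. The third event therefore has probability at most $\tau/4$. ∎

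### 4.2 Comparing fragments

Let $\widehat R(S,S')$ be the average of $\beta^{-2}\hat\sigma_S\hat\sigma_{S'}$ over the corrupted samples, computed with fresh independent coins. Let $R(S,S')$ be its expectation on clean data. By Lemma 7 and the Markov property,

$$S\perp S'\quad\Longrightarrow\quad R(S,S')=e^{-d(r_S,r_{S'})}.\tag{2}$$

Suppose only that the hulls are disjoint, with closest points $u,u'$. On clean data $\hat\sigma_S$ has mean zero, so $\mathbb E[\hat\sigma_S\mid\sigma_u]=a\sigma_u$ with $|a|\le1$, and likewise for $S'$. Hence

$$|R(S,S')|\le\beta^{-2}e^{-d(u,u')}.\tag{3}$$

Fix a multiple $L$ of $\Delta$ with $L\ge9g+\log(3/\beta^2)$, and set

$$\eta=\frac{e^{-L}-e^{-L-\Delta}}3,\qquad\rho_0=\min\{8^{-h}/4,\ 2^{-h-5}\beta^2\eta\}.$$

Let $\rho\le\rho_0$, so that $2\tau\le\beta^2\eta/8$. By Hoeffding's inequality, two events hold except with total probability $3e^{-k\beta^4\eta^2/32}$. The clean average is within $\eta/2$ of $R$, and the fraction of samples in which $S$ or $S'$ is exposed is at most $\beta^2\eta/4$. On these events,

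$$|\widehat R(S,S')-R(S,S')|\le\eta\quad\text{for every rewriting of the marked entries.}\tag{4}$$

Let $\hat d(S,S')$ be the unique $\ell\in\{\Delta,2\Delta,\dots,L\}$ with $|\widehat R(S,S')-e^{-\ell}|\le\eta$, or $\infty$ if there is none. If $S\perp S'$ and (4) holds, then by (2), $\hat d$ equals the distance between the roots when that distance is at most $L$, and is infinite otherwise.

The learner must also recognize whether $S\perp S'$. This is the collision problem of [4]. Define $Q(S,S')=\hat d(S,S')$ if the following three checks pass, and $Q(S,S')=\infty$ otherwise.

1. The two fragments have no common leaf.
2. Let $U$ be any subfragment of one of them, with children $A,B$, and let $U'$ be any subfragment of the other. If $\hat d(A,U')$ and $\hat d(B,U')$ are both finite, then
$$\hat d(A,U')-d(r_A,r_U)=\hat d(B,U')-d(r_B,r_U).$$
3. $\hat d(S,S')\le6g$.

**Lemma 8.** *Suppose that (4) holds for all pairs consisting of a subfragment of $S$ and a subfragment of $S'$. If $S\perp S'$ and $d(r_S,r_{S'})\le6g$, then $Q(S,S')=d(r_S,r_{S'})$. In every other case, $Q(S,S')=\infty$.*

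*Proof.* If $S\perp S'$, the paths from $r_{U'}$ to $r_A$ and to $r_B$ both pass through $r_U$. Checks 1 and 2 pass, and the conclusion follows. Assume from now on that $S\not\perp S'$ and that checks 1 and 2 pass. These two checks then also pass for all pairs of subfragments.

*Step 1: if two fragments pass check 2, have disjoint hulls and have intersecting clades, then their hulls are more than $L-3g$ apart.*

We keep the names $S,S'$ for this pair. Let $u,u'$ be the closest points of the hulls. If both were the roots, we would have $S\perp S'$. So assume $u\ne r_S$. At a node of $S$ other than its root, all incident edges of $T$ belong to the hull. Hence $u$ is interior to the path from $r_U$ to $r_A$, for some subfragment $U$ with children $A,B$.

If $u'=r_{S'}$, take $U'=S'$. Otherwise take for $U'$ the subfragment just below the edge of $S'$ whose path contains $u'$. The paths from $r_A$ and $r_B$ to $r_{U'}$ pass through $u$ and $u'$. So $A\perp U'$ and $B\perp U'$, and both paths have length at most $d(u,u')+3g$. Furthermore,

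$$d(r_A,r_{U'})-d(r_A,r_U)=d(u,r_{U'})-d(u,r_U),$$
$$d(r_B,r_{U'})-d(r_B,r_U)=d(u,r_{U'})+d(u,r_U).$$

These values differ. Since check 2 passes, one of the two paths is longer than $L$, which proves the claim.

*Step 2: the hulls of $S$ and $S'$ are disjoint.*

Otherwise, choose subfragments $U,U'$ with intersecting hulls and smallest total size. By check 1, neither is a leaf. Let $A,B$ be the children of $U$. By minimality, the hull of $U'$ misses the hulls of $A$ and $B$, so it meets the path from $r_A$ to $r_B$. It is thus within $2g\le L-3g$ of both hulls, and Step 1 gives $A\perp U'$ and $B\perp U'$. The complement of a clade is connected, so the path from $r_A$ to $r_B$ avoids the clade of $U'$. This is a contradiction.

By the two steps and (3), $|R(S,S')|\le\beta^{-2}e^{3g-L}\le e^{-6g}/3$. Since $\eta<e^{-6g}/3$, check 3 fails. ∎

### 4.3 Assembling the tree

> **Algorithm 1.** Start with the list of the $n$ leaves. Repeat the following steps, in a fixed order over the triples $A,B,W$ in the list whose three values of $Q$ are finite, until no triple changes the list.
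>
> 1. Compute $\ell_A=\frac12\big(Q(A,B)+Q(A,W)-Q(B,W)\big)$, and symmetrically $\ell_B$ and $\ell_W$. Skip the triple unless $\ell_A,\ell_B\le g$ and $\ell_W\le3g$.
> 2. Form $S$ by joining $A$ and $B$ with lengths $\ell_A$ and $\ell_B$.
> 3. Look for $S'$ in the list with $Q(S',W)=\ell_W$ and $Q(S,S')=\infty$. If there is none, add $S$. If there is one and it has fewer leaves than $S$, replace it by $S$.
>
> Output the tree whose splits are given by the leaf sets in the list.

**Theorem 2.** (Robust learning) *Let Assumptions 1 to 3 hold with $\theta>\theta_c$. There are constants $\rho_0>0$ and $C$, depending only on $\Delta$ and $g$, such that the following holds for $\rho\le\rho_0$, $\delta\in(0,1)$ and $k\ge C\log(n/\delta)$. With probability at least $1-\delta$, Algorithm 1 outputs the topology of $T$ in time $k\cdot\mathrm{poly}(n)$, whatever the adversary does. The adversary may even see the learner's coins.*

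*Proof.* We first study the ideal run, in which $Q$ always returns the value described in Lemma 8.

*The list contains at most one fragment per clade.* The clades of $A,B,W$ are pairwise disjoint, so the median $v$ of their roots lies outside all three. Its distances to the roots are $\ell_A,\ell_B,\ell_W$. Hence $S$ is a fragment with root $v$, and $S\perp W$.

A fragment $S'$ with the same clade as $S$ satisfies both conditions of step 3. Conversely, suppose that $S'$ satisfies them. Then $d(r_S,r_{S'})\le2\ell_W\le6g$, so $Q(S,S')=\infty$ means that the clades intersect. If $T$ is rooted at $r_W$, each of the two clades is the set of descendants of its root, so they are nested. Their roots are equally far from $r_W$, so they are equal.

Step 3 therefore detects exactly the equality of clades. The list has at most $4n-6$ entries and changes at most $4n^2$ times.

*At termination, every clade is complete,* meaning that it is represented by a fragment containing all its leaves. A clade that is not a leaf has two child clades, rooted at the two neighbours of its root inside it. We show by induction on its size that both are complete.

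Call them $H_1$ and $H_2$. If $H_1$ is a leaf, it is complete. Otherwise, by induction, the list contains complete fragments $A,B$ for the child clades of $H_1$. Take $W=H_2$ if $H_2$ is a leaf. If it is not, take for $W$ the fragment of a child clade of $H_2$, which also exists by induction. This triple passes step 1 and produces a fragment with clade $H_1$ and all its leaves. Since the list does not change, $H_1$ is complete. The same holds for $H_2$.

This covers every clade except the complements of single leaves. For those, the same argument applies with the missing leaf as $W$. The leaf sets in the list are thus exactly the sides of the splits of $T$, and they determine its topology.

*The real run follows the ideal run.* The ideal run depends only on $T$ and its lengths, and it involves $\mathrm{poly}(n)$ statistics $\widehat R$. For $C$ large enough, a union bound shows that (4) holds for all of them with probability at least $1-\delta$. This event covers all rewritings at once. On it, Lemma 8 and induction on the steps show that the two runs coincide. Each statistic takes time $O(kn)$, and we stop any run that exceeds the resulting polynomial bound. ∎

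**Remark 3.** Theorem 2 meets **R1** to **R4** for every $\theta>\theta_c$. By Theorem 1, for $\theta<\theta_c$ no learner meets both **R3** and **R4**, even with unlimited time and data.

## 5 Bounds on the threshold

**Theorem 3.** *We have $3/4\le\theta_c\le5/6$, that is, $1/12\le p_c\le1/8$.*

*Proof of the lower bound.* Let $1/2<\theta<3/4$. For the two halves $x_1,x_2$ of the leaves of $\mathbb T_{h+1}$, let $f_1,f_2$ be the posterior means of the two children, each computed from its own half. Then $P_{h+1}^\pm=(1\pm\theta f_1)(1\pm\theta f_2)\,M_h\otimes M_h$. With $t=\theta^2f_1f_2$, and with $f$ the posterior mean of the root, this gives

$$M_{h+1}=(1+t)\,M_h\otimes M_h,\qquad f=\frac{\theta(f_1+f_2)}{1+t},\qquad\mathrm{Adv}(\varphi)=\theta\,\mathbb E_{M_h\otimes M_h}[(f_1+f_2)\varphi].\tag{5}$$

The largest absolute posterior mean $s_h$ at height $h$ satisfies $s_0=1$ and $s_{h+1}=2\theta s_h/(1+\theta^2s_h^2)$. This sequence decreases to a fixed point, so $\lim\theta^2s_h^2\le2\theta-1<1/2$.

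Let $w(f)=\sqrt{1-3f^2/4}\in[1/2,1]$. Expanding the squares gives

$$(1+t)^2w(f)^2-\theta^2w(f_1)^2=\Big(t+\frac14\Big)^2+\frac{15}{16}-\theta^2-\frac34\theta^2f_2^2.$$

For all large $h$, the right side is at least $\kappa:=9/16-\theta^2>0$. Since $\theta w(f_1)\le1$, we obtain

$$\theta\,w(f_1)\le(1+\kappa)^{-1/2}(1+t)\,w(f),\tag{6}$$

and the same holds with $f_2$ in place of $f_1$.

Let $A_h\le2/I_h$ be the least constant such that $|\mathrm{Adv}(\varphi)|\le A_h\sum_i\mathbb E_{M_h}[w(f)|D_i\varphi|]$ for all $\varphi$ on $\mathbb T_h$. In the last formula of (5), apply this inequality to the term $f_1\varphi$ with $x_2$ fixed, and to the term $f_2\varphi$ with $x_1$ fixed. By (6) and the first formula of (5), $A_{h+1}\le(1+\kappa)^{-1/2}A_h$ for all large $h$. Since $I_h\ge1/A_h$, we conclude that $\Gamma(\theta)\ge\sqrt{1+\kappa}>1$. ∎

*Proof of the upper bound.* We use Fitch's parsimony rule [14], started at its classical fixed point [15]. Let $\theta>5/6$, $p=(1-\theta)/2$ and $z=(1-\theta)/\theta<1/5$. Choose $a'>b'>0$ with

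$$a'+b'=1-z,\qquad a'b'=z(1-z)/2.$$

They exist because the discriminant $(1-z)(1-3z)$ is positive. Set $a=a'^2+2a'z$ and $b=b'^2+2b'z$. Then $a+b=1-z$ and $\theta(a-b)=a'-b'$.

Each leaf sends its spin multiplied by $1$, $0$ or $-1$, with probabilities $a,z,b$. Each internal vertex sends the sign of the sum of its two incoming messages, where the sign of $0$ is $0$. By induction, every message multiplied by the spin of its sender has law $(a,z,b)$. Multiplied by the spin of its receiver, it has law $(a',z,b')$. Let $\varphi(x)$ be the expected message of the root given $X=x$. Its advantage is $a-b>0$ at every height.

Changing the message of a leaf from $-1$ to $1$ consists of two changes between $0$ and some $s\in\{\pm1\}$. At the parent, such a change disappears if the sibling sends $s$. It persists with the same $s$ if the sibling sends $0$, and with $-s$ in place of $s$ if the sibling sends $-s$. Give a change at $v$ the type $s\sigma_v\in\{+,-\}$. Along the path to the root, the type is a killed Markov chain with transition matrix

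$$G=\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix}\begin{pmatrix}z&b'\\a'&z\end{pmatrix}.$$

Its trace is $\theta z(5+z)/2$ and its determinant is $\theta z(3z-1)/2<0$. So it has one negative eigenvalue and one positive eigenvalue $\lambda$, which is its spectral radius. Its characteristic polynomial at $1/2$ equals

$$\frac\theta4(1-z)(1-5z)>0,$$

hence $\lambda<1/2$. Summing over the $2^h$ leaves gives $\mathrm{Inf}_{M_h}(\varphi)=O((2\lambda)^h)$, and therefore $\Gamma(\theta)<1$. ∎

## 6 Conclusion

Against a semirandom adversary of small constant rate, learning a latent tree has two regimes, separated by the single value $\theta_c$. Above it, the optimal order of $\log n$ samples suffices in polynomial time. Below it, no amount of data suffices. In particular, for $1/\sqrt2<\theta<3/4$, a tree that can be learned from $O(\log n)$ clean samples becomes unidentifiable under a polynomially small rate of errors.

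We have not determined the numerical value of $\theta_c$ inside $[3/4,5/6]$, nor the behaviour at $\theta_c$ itself, and the tolerated rate $\rho_0$ is small and not explicit. Theorem 2 also uses the discretized lengths of Assumption 2. For clean data, Mihaescu et al. [16] removed this assumption, and it would be interesting to do so in the presence of an adversary.
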